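\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}

\title{A Short Proof of a Corrected Transition Theorem for Decreasing-Horizon Control of Coupled Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Nikou, Heshmati-alamdari, Verginis and Dimarogonas (2017). For an agent with bounded Lipschitz coupling, bounded errors in the forecast of its neighbors and a local stabilizing controller, it asserts that an initially feasible decreasing-horizon predictive controller is Input to State Stable (ISS) and reaches a terminal set at a prescribed time, provided that the prediction error is small. The arrival assertion is false as stated: we give an instance that satisfies the hypotheses and in which no admissible input arrives on time. We then give a short proof of a corrected theorem, in which the agent keeps its last plan whenever an optimization problem is infeasible. Under the original hypotheses, the closed loop is ISS on the transition interval, respects the constraints, and arrives on time in the larger of the two sublevel sets of the terminal cost used in the design. If the terminal constraint is tightened and the tightened problem is initially feasible, it arrives in the terminal set itself. The proof uses Gr\"onwall's inequality and a comparison with a straight line.
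\end{abstract}

\begin{IEEEkeywords}
multi-agent systems, model predictive control, input to state stability.
\end{IEEEkeywords}

\section{Introduction}

Planning for multi-agent systems under timed specifications usually starts from a finite abstraction of each agent. A transition of the abstraction is meaningful only if some controller moves the agent between the two regions in the allotted time, whatever its neighbors do. In \cite{nikou}, such controllers are obtained by solving a Robust Optimal Control Problem (ROCP) over a decreasing horizon. The construction rests on \cite[Theorem 2]{nikou}, according to which initial feasibility implies ISS and arrival in a terminal set $\E$ exactly at the deadline.

The only proof of that statement known to us is the original one, which takes five lemmas and eight appendices. It argues that feasibility propagates from one sampling instant to the next, estimates the difference of consecutive optimal costs, and appeals to the Lyapunov characterization of ISS. This route and the underlying Lipschitz constraint tightening come from \cite{limon}; see \cite{chisci} for tightening in linear systems and \cite{filotheou,tube} for later multi-agent schemes with a receding horizon.

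Arrival in finite time has also been studied in discrete time. For linear systems, it is guaranteed in \cite{richards} by constraint tightening with a variable horizon, and in \cite{schitz} by a tube with a shrinking horizon and a tightened terminal set. The closest nonlinear result is \cite{farooqi}. Its authors observe that disturbances can destroy the feasibility of a shrinking-horizon problem, soften the terminal constraint, and bound the final distance to the target by induction. All three keep every optimization problem feasible, and these arrival results do not contain the ISS assertion of \cite{nikou}.

Our aim is a simpler proof of \cite[Theorem 2]{nikou}. It cannot be met for the statement as printed, because \emph{the arrival assertion is false}, and no change of controller can rescue it. Either the target has to grow or the feasibility hypothesis has to be strengthened. We prove both corrections by one argument, under the standing assumptions of \cite{nikou} recalled in Section~\ref{sec:problem}. Where the control law of \cite{nikou} is undefined, we let the agent keep its last plan.
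\begin{itemize}
\item With the original ROCP and hypotheses, the ISS assertion holds on the transition interval. At the deadline the agent is in the sublevel set $\Phi\supset\E$ of the terminal cost on which the local controller acts. If the reference point is the center of the desired region, then $\Phi$ lies in that region, so the transition does take place.
\item If the terminal constraint is tightened like the state constraints, and this ROCP is initially feasible, then both original conclusions hold: ISS on the transition interval and arrival in $\E$.
\end{itemize}

Two observations make the proof short. First, all plans end at the same deadline, so the last plan computed certifies the constraints and the arrival by itself. Recursive feasibility is not needed. Second, comparison with a straight line shows that the control effort of each plan is at most proportional to the current error. This gives the ISS estimate directly, without comparing consecutive costs and without an ISS-Lyapunov function. No lemma of \cite{nikou} is used.

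We claim no novelty for the control devices. Tightening the target is as in \cite{richards,schitz}, and falling back on a stored plan is a familiar safeguard (cf.\ \cite{scokaert}). Bounding an optimal cost by a trial input near the origin, and by boundedness elsewhere, is also standard \cite[Ch.~2]{rawlings}.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:problem} the model. Section~\ref{sec:solution} states the corrected theorem, Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:conclusions} concludes. The proofs for Section~\ref{sec:solution} are in the appendices.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\B(r)$ for the closed disk of radius $r$ about the origin. For $A,B\subseteq\mathbb{R}^2$, let
\begin{align*}
A\oplus B&=\{a+b: a\in A,\ b\in B\},\\
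A\sim B&=\{x: x+b\in A\text{ for all }b\in B\}.
\end{align*}
A set $A$ is \emph{symmetric} if $A=-A$. If $A$ is convex and symmetric, so is $A\sim\B(r)$. The classes $\mathcal{K}_\infty$ and $\mathcal{KL}$ are as in \cite{khalil}.

\subsection{Stability and Gr\"onwall's Inequality}
\begin{definition}[cf.\ \cite{sontag}]
A system with state $x$ and an input of supremum norm $w$ is \emph{ISS on an interval} $I$ with left endpoint $0$ if there are $\beta\in\mathcal{KL}$ and $\sigma\in\mathcal{K}_\infty$, independent of the trajectory, such that
\[
\|x(t)\|\le\beta(\|x(0)\|,t)+\sigma(w),\qquad t\in I.
\]
\end{definition}

If $\xi$ is absolutely continuous, $b$ is integrable and $\|\dot\xi\|\le L\|\xi\|+b$ almost everywhere on $[a,t]$, then
\begin{equation}\label{eq:gronwall}
\|\xi(t)\|\le e^{L(t-a)}\|\xi(a)\|+\int_a^t e^{L(t-s)}b(s)\,ds.
\end{equation}
This is Gr\"onwall's inequality. It follows by integrating $\frac{d}{ds}\big(e^{-Ls}\|\xi(s)\|\big)\le e^{-Ls}b(s)$.

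\section{Problem Formulation}\label{sec:problem}

\subsection{System Model}
The theorem concerns one agent and one transition, so we drop the indices of both. The workspace $W\subseteq\mathbb{R}^2$ is divided into regular hexagons of inradius $r_h$. During $[0,T]$ the agent has to move from a hexagon $H_0$ to an adjacent hexagon $H_1$, both taken closed. We put the origin at the reference point in $H_1$, so that the position $x$ is also the error of \cite{nikou}. The dynamics are
\begin{equation}\label{eq:system}
\dot x=f(x,y)+u,\qquad u\in\U=\B(u_{\max}),
\end{equation}
where $u_{\max}>0$ and the continuous signal $y(t)\in W^N$ collects the positions of the $N$ neighbors. As in \cite{nikou}, true and predicted motions are taken to evolve in $W$, and the state constraints are treated as a given planar set $E\subseteq H_0\cup H_1$.

\begin{assumption}[{\cite[Assumptions 2, 3]{nikou}}]\label{as:f}
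There are $M,L,\bar L>0$ such that, on $W\times W^N$, $\|f\|\le M$ and
\[
\|f(x,y)-f(x',y')\|\le L\|x-x'\|+\bar L\|y-y'\|.
\]
\end{assumption}

Let $T=mh$, $t_z=zh$ and $T_z=T-t_z\ge h$ for $z=0,\dots,m-1$. Fix a set $Y\subseteq W^N$ and a number $D>0$.

\begin{assumption}\label{as:forecast}
At time $t_z$ the agent knows $x(t_z)$ and has a piecewise continuous forecast $\hat y_z:[t_z,T]\to Y$ with $\|y(s)-\hat y_z(s)\|\le D$.
\end{assumption}

In \cite{nikou} the forecast is restricted only by this bound, with $D=4r_hN$. That value is valid, for example, if each neighbor moves at most to an adjacent hexagon and is forecast to be at the center of its initial one.

\subsection{The Optimal Control Problem}
The tightening radii of \cite{nikou} are the increasing functions
\begin{align*}
\rho_z(s)&=\min\{\gamma(s),\ 2\|x(t_z)\|+2s(M+u_{\max})\},\\
\gamma(s)&=\frac{\bar LD}{L}\,(e^{Ls}-1).
\end{align*}
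Given symmetric matrices $P,R\succ0$, $Q\succeq0$ and numbers $0<\alpha_2<\alpha_1$, put
\begin{gather*}
V(x)=x^\top Px,\qquad F(x,u)=x^\top Qx+u^\top Ru,\\
\Phi=\{V\le\alpha_1\},\qquad \E=\{V\le\alpha_2\}.
\end{gather*}
The ROCP at time $t_z$ is to minimize
\[
V(\hat x(T))+\int_{t_z}^T F(\hat x(s),\hat u(s))\,ds
\]
over piecewise continuous $\hat u:[t_z,T]\to\U$, subject to
\begin{gather}
\dot{\hat x}=f(\hat x,\hat y_z)+\hat u,\qquad \hat x(t_z)=x(t_z),\label{eq:pred}\\
\hat x(s)\in E\sim\B(\rho_z(s-t_z)),\qquad s\in[t_z,T],\label{eq:state}
\end{gather}
and to a terminal constraint. We consider the original one and a tightened one:
\begin{align}
\hat x(T)&\in\E,\tag{O}\label{eq:O}\\
\hat x(T)&\in\E\sim\B(\rho_z(T_z)).\tag{T}\label{eq:T}
\end{align}
As in \cite{nikou}, a feasible ROCP is understood to attain its minimum. A minimizer $u_z$, with its prediction $\hat x_z$, is called a \emph{plan}. The control law is
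\begin{equation}\label{eq:law}
u(t)=u_z(t),\qquad 0\le t<T,
\end{equation}
where $t_z$ is the latest sampling instant in $[0,t]$ at which the ROCP was feasible. This is the law of \cite{nikou} for as long as that law is defined.

\begin{assumption}[{\cite[Assumption 5]{nikou}}]\label{as:terminal}
We have $\Phi\subseteq E\sim\B(\rho_z(T_z))$ for every $z$, and there is $\kappa:\Phi\to\U$ with
\begin{equation}\label{eq:clf}
2x^\top P\big(f(x,\eta)+\kappa(x)\big)+F(x,\kappa(x))\le0
\end{equation}
for all $x\in\Phi$ and $\eta\in Y$.
\end{assumption}

\begin{remark}
Three points of \cite{nikou} need interpretation.

1) The neighbor argument in \eqref{eq:clf} is not quantified there. Taking $Y=W^N$ requires the inequality for all neighbor positions, while a smaller $Y$ requires it only for possible forecast values. We cover both readings.

2) The terminal set is displayed there as the disk of radius $\sqrt{\alpha_2/\lambda_{\min}(P)}$, but is used in the proof as $\{V\le\alpha_2\}$. The two agree when $P$ is a multiple of the identity, as in our counterexample. For the disk and general $P$, Theorem~\ref{thm:main} holds with the same proof, except for the inclusion in $\Phi$.

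3) The displayed control law there freezes the time argument of the optimal input, whereas the text and the proof apply the optimal signal between samples. We follow the text and the proof. The counterexample covers both.
\end{remark}

\subsection{Problem Statement}
The smallness condition of \cite{nikou} is that, for every $z$,
\begin{equation}\label{eq:small}
\rho_z(T_z)\le\bar\rho:=\frac{\alpha_1-\alpha_2}{2\|P\|\sqrt{\alpha_1/\lambda_{\min}(P)}}.
\end{equation}
In our notation, \cite[Theorem 2]{nikou} asserts the following. If the assumptions above and \eqref{eq:small} hold, $x(0)\in H_0$, and the ROCP with \eqref{eq:O} is feasible at time $0$, then the closed loop is ISS and $x(T)\in\E$. Since the controller exists only up to the deadline, ISS refers to the interval $[0,T]$.

\begin{problem}\label{prob}
Determine which of these conclusions follow from the hypotheses, and what has to be changed to obtain the rest.
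\end{problem}

\section{Proposed Solution}\label{sec:solution}

We answer Problem~\ref{prob} with two lemmas and a theorem. Assumptions \ref{as:f}--\ref{as:terminal} are in force throughout. A \emph{constant} depends only on $L$, $\bar L$, $u_{\max}$, $T$, $h$, $P$, $Q$, $R$ and $\alpha_1$.

\subsection{The Transition Theorem}

\begin{lemma}\label{lem:terminal}
(a) $f(0,\eta)=0$ for every $\eta\in Y$. (b) $\E\oplus\B(\bar\rho)\subseteq\Phi$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:terminal}.
\end{proof}

\begin{lemma}\label{lem:effort}
There is a constant $c$ such that, with either terminal constraint, every plan satisfies
\[
\int_{t_z}^T\|u_z(s)\|\,ds\le c\,\|x(t_z)\|.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:effort}.
\end{proof}

We measure the disturbance by
\[
w=\sup_{0\le t\le T}\operatorname{dist}(y(t),Y).
\]
This is at most the largest forecast error that actually occurs, so ISS with respect to $w$ implies ISS with respect to that error. If $Y=W^N$, then $w=0$, and the estimate below gives ISS whichever signal is regarded as the input.

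\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:f}--\ref{as:terminal} hold. Fix one of the terminal constraints \eqref{eq:O}, \eqref{eq:T}, and let the corresponding ROCP be feasible at time $0$. Then the closed loop \eqref{eq:system}, \eqref{eq:law} has the following properties.
\begin{enumerate}
\item[(i)] The input takes values in $\U$, and $x(t)\in E$ on $[0,T]$.
\item[(ii)] With \eqref{eq:T}, $x(T)\in\E$.
\item[(iii)] With \eqref{eq:O} and \eqref{eq:small}, $x(T)\in\E\oplus\B(\bar\rho)\subseteq\Phi$. If the forecasts are exact, then $x(T)\in\E$.
\item[(iv)] There is a constant $C$ such that
\[
\|x(t)\|\le C\,(\|x(0)\|+w),\qquad t\in[0,T].
\]
In particular, the closed loop is ISS on $[0,T]$, with $\beta(r,t)=Cre^{T-t}$ and $\sigma(w)=Cw$.
\end{enumerate}
\end{theorem}
\begin{proof}
We apply \eqref{eq:gronwall} twice. Applied to the difference between the state and the current prediction, it gives (i)--(iii). Applied to the state itself, with Lemma~\ref{lem:effort}, it gives (iv). The details are in Appendix~\ref{app:main}.
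\end{proof}

\begin{remark}
On a bounded interval, ISS is a bound on amplification and does not express decay. Our $C$ is crude and grows with $m$. On the other hand, (iv) holds for every feasible initial state, including those near the origin, and not only for $x(0)\in H_0$.
\end{remark}

\subsection{Consequences for the Abstraction}
The next two statements are not used in the proof of Theorem~\ref{thm:main}. The first concerns invariance of the sets reached and decay after the deadline.

\begin{proposition}\label{prop:invariance}
There is a Lipschitz feedback with values in $\U$ under which $\E$ and $\Phi$ are positively invariant as long as $y(t)\in Y$. Suppose that it is applied from time $T$ on, in case (ii) or (iii) of Theorem~\ref{thm:main}. If $Q\succ0$ and $y(t)\in Y$ for $t\ge T$, then there are constants $C',\mu>0$ with
\[
\|x(t)\|\le C'e^{-\mu t}(\|x(0)\|+w),\qquad t\ge0.
\]
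\end{proposition}

The second shows that both corrections produce the required transition. It also recovers recursive feasibility for \eqref{eq:T} when a single forecast is used throughout, as in the proofs of \cite{nikou}.

\begin{proposition}\label{prop:region}
Let the origin be the center of $H_1$.
\begin{enumerate}
\item[(a)] $\Phi$ lies in the interior of $H_1$. Hence, in cases (ii) and (iii), the agent stays in $H_0\cup H_1$ and is inside $H_1$ at time $T$.
\item[(b)] Suppose also that $x(0)\in H_0$, that \eqref{eq:small} holds, and that every $\hat y_z$ is a restriction of $\hat y_0$. If the ROCP with \eqref{eq:T} is feasible at time $0$, it is feasible at every $t_z$.
\end{enumerate}
\end{proposition}
\begin{proof}[Proof of Propositions \ref{prop:invariance} and \ref{prop:region}]
See Appendix~\ref{app:props}.
\end{proof}

\section{A Counterexample}\label{sec:example}

\begin{proposition}\label{prop:counter}
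There is a two-agent system satisfying the hypotheses of \cite[Theorem 2]{nikou}, with $Y=W^N$, in which no input with values in $\U$ gives $x(T)\in\E$. Moreover, the ROCP with \eqref{eq:O} is feasible at $t_0$ and infeasible at $t_1$.
\end{proposition}

\begin{proof}
\emph{Data.} Take the hexagonal tiling with $r_h=1$ whose centers include the points $(2j,0)$, $j\in\mathbb{Z}$. Let $H_1$ and $H_0$ be centered at $(0,0)$ and $(2,0)$. Let $W\subseteq\B(10)$ be the union of the hexagons that meet $\B(7)$. With sensing radius $21$, connectivity is automatic and $E=H_0\cup H_1$. Set
\begin{gather*}
T=3,\quad h=1,\quad u_{\max}=\tfrac12,\quad x(0)=(2,0),\\
P=I,\quad Q=R=\tfrac12I,\quad \alpha_1=\tfrac9{16},\quad\alpha_2=\tfrac14.
\end{gather*}
Then $\Phi=\B(\frac34)$, $\E=\B(\frac12)$ and $\bar\rho=\frac5{24}$.

The neighbor has zero coupling term. It starts at the center $y_0=(-4,0)$ and moves into an adjacent hexagon along $y(t)=(-4-t/2,0)$, which respects the input bound. The forecast is the constant $y_0$, and its error is at most $\frac32<D=4$. For any $0<\varepsilon\le10^{-3}$, let
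\[
f(x,y)=\varepsilon\,\phi(y)\,x,\qquad \phi(y)=\min\{1,\|y-y_0\|\}.
\]

\emph{Hypotheses.} Assumption~\ref{as:f} holds with $M=1>u_{\max}$, $L=\varepsilon$ and $\bar L=10\varepsilon$. Therefore
\[
\rho_z(T_z)\le\gamma(3)=40(e^{3\varepsilon}-1)<\tfrac18<\bar\rho,
\]
which is \eqref{eq:small}. Also $\Phi\oplus\B(\frac18)\subseteq H_1\subseteq E$. The feedback $\kappa(x)=-x/2$ has norm at most $\frac38$ on $\Phi$, and the left side of \eqref{eq:clf} is at most $(2\varepsilon-\frac38)\|x\|^2\le0$ for every $\eta\in W$. So Assumption~\ref{as:terminal} holds.

The construction of $\E$ in \cite{nikou} also asks that $f+\kappa$ map $\Phi$ into $\E$, and the proof there uses that $\kappa$ steers $\Phi$ into $\E$ within time $h$. Both hold, since $\|f+\kappa\|\le\frac38$ on $\Phi$ and $\frac34e^{\varepsilon-1/2}<\frac12$.

Since $\phi(y_0)=0$, the input $\hat u=(-\frac12,0)$ gives the prediction $\hat x(s)=(2-s/2,0)$, which ends in $\E$. Its $\frac18$-neighborhood lies in $[-1,3]\times[-\frac12,\frac12]\subseteq E$. Thus the ROCP with \eqref{eq:O} is feasible at time $0$.

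\emph{Failure.} For any input with values in $\U$, the function $n=\|x\|$ satisfies
\[
\dot n\ge\varepsilon\min\{1,t/2\}\,n-\tfrac12
\]
almost everywhere while $n>0$. Hence $n(t)\ge2-t/2\ge\frac12$ on $[0,3]$. Substituting this bound back gives
\[
n(3)\ge\frac12+\frac\varepsilon2\int_0^3\min\{1,t/2\}\,dt=\frac12+\varepsilon,
\]
so $x(T)\notin\E$. In the same way $n(1)>\frac32$. Whatever the forecast, the norm of a prediction decreases at rate at most $\frac12$. No prediction from $x(1)$ can therefore reach $\E$ in the remaining two time units.
\end{proof}

\begin{remark}
Since $\varepsilon$ can be arbitrarily small, replacing $\bar\rho$ by a smaller positive threshold does not repair the statement. One gap in the original proof is in Statement~2 of its feasibility analysis. The previous prediction is known to lie in $\E$ at the deadline, but this is invoked one sampling period earlier, to leave time for $\kappa$ to act. A receding horizon provides that extra period, and a decreasing horizon does not.
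\end{remark}

\begin{remark}
Initial feasibility with \eqref{eq:T} is a stronger hypothesis than with \eqref{eq:O}. So is feasibility with \eqref{eq:O} imposed for all possible motions of the neighbors. Both fail in the example, as must any hypothesis that guarantees arrival in $\E$.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusions}
Of the two assertions of \cite[Theorem 2]{nikou}, ISS on the transition interval is true once the control law is completed by keeping the last plan, and arrival in $\E$ is false. The original hypotheses give arrival in $\Phi$, and initial feasibility with a tightened terminal constraint gives arrival in $\E$. Lemma~\ref{lem:terminal}(a) also shows that the terminal assumption is restrictive, since it forces the coupling to vanish at the reference point for all neighbor positions in $Y$. A natural next step is to center the input cost at the input that cancels the forecast coupling there.

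\appendices

\section{Proof of Lemma \ref{lem:terminal}}\label{app:terminal}
(a) Completing the square gives
\[
2x^\top Pu+u^\top Ru\ge-x^\top PR^{-1}Px
\]
for every $u$. So \eqref{eq:clf} implies $2x^\top Pf(x,\eta)\le x^\top PR^{-1}Px$ on $\Phi$. Put $x=\theta f(0,\eta)$, divide by $\theta>0$ and let $\theta\to0$. The result is $V(f(0,\eta))\le0$, so $f(0,\eta)=0$.

(b) The function $\sqrt V$ is a norm, and $\lambda_{\min}(P)\le\|P\|$. For $a\in\E$ and $\|b\|\le\bar\rho$ we thus have
\begin{align*}
\sqrt{V(a+b)}&\le\sqrt{\alpha_2}+\sqrt{\|P\|}\,\bar\rho\\
&\le\sqrt{\alpha_2}+\frac{\alpha_1-\alpha_2}{2\sqrt{\alpha_1}}\le\sqrt{\alpha_1},
\end{align*}
where the last step uses $2\sqrt{\alpha_1}\ge\sqrt{\alpha_1}+\sqrt{\alpha_2}$. \qed

\section{Proof of Lemma \ref{lem:effort}}\label{app:effort}
Let $a=x(t_z)$ and $K=L+1/h$. Fix a constant $\delta>0$ with $\B(\delta)\subseteq\Phi$ and $K\delta\le u_{\max}$. If $\|a\|>\delta$, the integral is at most $Tu_{\max}\le(Tu_{\max}/\delta)\|a\|$.

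If $\|a\|\le\delta$, consider the straight line to the origin:
\[
\hat x(s)=\frac{T-s}{T_z}\,a,\qquad \hat u(s)=-\frac{a}{T_z}-f(\hat x(s),\hat y_z(s)).
\]
This pair satisfies \eqref{eq:pred}, and $\|\hat u\|\le K\|a\|\le u_{\max}$ by Lemma~\ref{lem:terminal}(a). The line stays in $\Phi$, so \eqref{eq:state} holds by Assumption~\ref{as:terminal} and the monotonicity of $\rho_z$. The set in the terminal constraint is convex and symmetric, and it is nonempty because a plan exists. It therefore contains $\hat x(T)=0$.

So the line is feasible, and the optimality of $u_z$ gives
\[
\lambda_{\min}(R)\int_{t_z}^T\|u_z\|^2ds\le T\big(\|Q\|+K^2\|R\|\big)\|a\|^2.
\]
By the Cauchy--Schwarz inequality, the lemma holds with
\[
c=T\max\Bigg\{\frac{u_{\max}}{\delta},\ \sqrt{\frac{\|Q\|+K^2\|R\|}{\lambda_{\min}(R)}}\Bigg\}
\]
in both cases. \qed

\section{Arrival and Stability}\label{app:main}
We prove Theorem~\ref{thm:main}. Initial feasibility makes \eqref{eq:law} well defined, with values in $\U$, and gives $x(0)\in E$. Fix $t\in(0,T]$, and let $t_z<t$ be the last sampling instant before $t$ at which the ROCP was feasible. Then $u=u_z$ on $[t_z,t)$.

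\emph{Arrival analysis.} The difference $\xi=x-\hat x_z$ vanishes at $t_z$. On $[t_z,t]$ it satisfies $\dot\xi=f(x,y)-f(\hat x_z,\hat y_z)$, so $\|\dot\xi\|\le L\|\xi\|+\bar LD$ and $\|\dot\xi\|\le2M$. By \eqref{eq:gronwall} and direct integration,
\begin{equation}\label{eq:tube}
\|\xi(t)\|\le\min\{\gamma(t-t_z),2M(t-t_z)\}\le\rho_z(t-t_z).
\end{equation}
With \eqref{eq:state}, this gives (i). Now take $t=T$. With \eqref{eq:T}, it gives (ii). With \eqref{eq:O}, \eqref{eq:small} and Lemma~\ref{lem:terminal}(b), it gives the first part of (iii). For exact forecasts the term $\bar LD$ is absent, so $\xi=0$ and $x(T)=\hat x_z(T)\in\E$.

\emph{Stability analysis.} By Lemma~\ref{lem:terminal}(a) and Assumption~\ref{as:f}, $\|\dot x\|\le L\|x\|+\bar Lw+\|u_z\|$ on $[t_z,t]$. By \eqref{eq:gronwall} and Lemma~\ref{lem:effort},
\[
\|x(t)\|\le e^{LT}\big((1+c)\|x(t_z)\|+T\bar Lw\big).
\]
Hence, with $A=e^{LT}(1+c+T\bar L)\ge1$,
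\[
\|x(t)\|+w\le A\,(\|x(t_z)\|+w).
\]
If $t_z>0$, apply the same inequality with $t_z$ in place of $t$, and continue. Time $0$ is reached in at most $m$ steps, which proves (iv) with $C=A^m$. \qed

\section{Proof of Propositions \ref{prop:invariance} and \ref{prop:region}}\label{app:props}
\emph{Proposition~\ref{prop:invariance}.} Let $\kappa^\circ(x)$ minimize $2x^\top Pu+u^\top Ru$ over $u\in\U$. It is the projection of $-R^{-1}Px$ onto $\U$ in the norm defined by $R$, and is therefore Lipschitz. By minimality it satisfies \eqref{eq:clf}. Under this feedback, $\dot V\le-x^\top Qx\le0$ whenever $x\in\Phi$ and $y\in Y$. So each set $\{V\le\alpha\}$ with $\alpha<\alpha_1$ is positively invariant, and so is $\Phi$, by continuous dependence on the initial state.

If $Q\succ0$, then $\dot V\le-2\mu V$ for $t\ge T$, where $2\mu=\lambda_{\min}(Q)/\|P\|$. Together with Theorem~\ref{thm:main}(iv), this gives the estimate with $C'=Ce^{\mu T}\sqrt{\|P\|/\lambda_{\min}(P)}$. \qed

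\emph{Proposition~\ref{prop:region}(a).} The set $S=\Phi\oplus\B(\rho_0(T))$ lies in $H_0\cup H_1$ by Assumption~\ref{as:terminal}. Both $S$ and $H_1$ are symmetric. If some $p\in S$ were outside $H_1$, then $p$ and $-p$ would both lie in the convex set $H_0$, and so would the center of $H_1$. This is impossible, so $S\subseteq H_1$. Since $\rho_0(T)>0$, the claim follows. \qed

\emph{Proposition~\ref{prop:region}(b).} We first show that $\rho_z=\gamma$ on $[0,T]$. Put $v=M+u_{\max}$. By (a), $x(0)\notin\Phi$, so $\operatorname{dist}(x(0),\E)>\bar\rho$ by Lemma~\ref{lem:terminal}(b). The first prediction reaches $\E$ at speed at most $v$, so $Tv>\bar\rho\ge\rho_0(T)$. This forces $\gamma(T)=\rho_0(T)<Tv$. By convexity, $\gamma(s)\le sv$ on $[0,T]$, and thus $\rho_z=\gamma$ there for every $z$.

Now let the ROCP be feasible at $t_z$, with $z\le m-2$. Let $\tilde x$ be the prediction from $x(t_{z+1})$ under the remainder of $u_z$. By \eqref{eq:tube}, it starts within $\gamma(h)$ of $\hat x_z(t_{z+1})$. The two predictions have the same input and forecast, so \eqref{eq:gronwall} gives
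\begin{align*}
\|\tilde x(s)-\hat x_z(s)\|&\le e^{L(s-t_{z+1})}\gamma(h)\\
&=\gamma(s-t_z)-\gamma(s-t_{z+1}).
\end{align*}
The disk of radius $\gamma(s-t_{z+1})$ about $\tilde x(s)$ is therefore contained in the disk of radius $\gamma(s-t_z)$ about $\hat x_z(s)$. The latter lies in $E$, and in $\E$ when $s=T$. Hence $\tilde x$ satisfies \eqref{eq:state} and \eqref{eq:T} at $t_{z+1}$, and the claim follows by induction. \qed

\end{document}
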